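# OPTIMAL ALLOCATION FOR ADAPTIVE FALSE DISCOVERY RATE CONTROL: BOUNDED REGRET AND THE PRICE OF ANYTIME VALIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive evaluator chooses which of $m$ claims to sample, which to report, and when to stop. Existing finite-sample guarantees for this problem lose constant or logarithmic factors in the budget. We instead count the true discoveries lost against an oracle that may use any allocation and any rejection rule with marginal FDR at most $\alpha$. In the continuous-time Gaussian two-group model with signal fraction $\pi$, a greedy rule that retires discovered claims loses at most $1+C_\alpha\pi$ discoveries, for every $m$ and at every budget simultaneously. Its FDR, averaged over the prior, is controlled at all stopping times. We then determine the cost of a frequentist guarantee. If FDR must hold for every configuration and every stopping time, and reported claims are not resampled, the optimal loss is $\Theta(\sqrt m)$. The same rate is optimal, with no restriction on resampling, for controlling the expected maximum false discovery proportion. A feedback rule attains it without knowing $\pi$. By contrast, e-BH on likelihood ratios loses $\Theta(m)$ under every allocation. We also give a one-discovery bound for arbitrary independent models with finitely many outcomes.

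## 1 INTRODUCTION

A leaderboard has more claims than it can afford to test. Anonymous (2026) treats this as sequential multiple testing, with e-BH for validity and heuristic allocations for power. Its strongest heuristic, *threshold reallocation*, retires discovered claims and moves the budget to unresolved ones. That paper does not establish optimality of this rule, and its budget separation covers only uniform and top-$k$ sampling.

This leaves two questions. How many true discoveries can any adaptive procedure make with a given budget? How many must be given up to remain valid at all times? Our answer in the Gaussian model is:

> *Not knowing the budget costs a bounded number of discoveries. Frequentist error control along the whole path costs order $\sqrt m$.*

The contributions are as follows.

1. We compute the exact power frontier over all allocations and rejection rules. No allocation brings e-BH on likelihood ratios within $o(m)$ of it (Propositions 1 and 2).
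2. We prove that a calibrated form of threshold reallocation stays within $1+C_\alpha\pi$ discoveries of the frontier at every budget (Theorem 1).
3. We construct a frequentist anytime-valid procedure that loses $O(\sqrt m)$ discoveries, and prove matching lower bounds for the two classes described in the abstract (Theorems 2 and 3).
4. We obtain one-discovery bounds for heterogeneous hypotheses with arbitrary priors and finite-outcome likelihoods (Theorem 4).

## 2 Adaptive Evaluation Model

There are $m$ hypotheses. Hypothesis $i$ is a null if $\theta_i=0$ and an alternative if $\theta_i=1$. The evaluator chooses predictable sampling rates $r_i(t)\ge0$ with $\sum_i r_i(t)\le1$ and observes

$$dS_i(t)=\theta_i r_i(t)\,dt+\sqrt{r_i(t)}\,d\beta_i(t),$$

where the $\beta_i$ are independent Brownian motions. External randomization is allowed. The likelihood-ratio e-process is

$$E_i(t)=\exp\Big(S_i(t)-\tfrac12\int_0^t r_i(u)\,du\Big).$$

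This is the continuous-time form of the Gaussian model in Appendix G of Anonymous (2026). Drawing $N(\gamma\theta_i,\sigma^2)$ observations one at a time is a special case, with each draw using $\gamma^2/\sigma^2$ of the budget.

At time $t$ the evaluator reports a list $R_t$ containing $V_t$ nulls. Put $\mathrm{FDP}_t=V_t/\max(|R_t|,1)$. We write $\mathbb E_\theta$ for expectation under a fixed configuration, and $\mathbb E$ when the $\theta_i$ are independent Bernoulli$(\pi)$. Throughout,

$$0<\pi\le\tfrac12,\qquad 0<\alpha\le\tfrac14,\qquad a=1-\alpha,\qquad \delta=m^{-1/2}.$$

The posterior probability of an alternative is $p_i=\pi E_i/(1-\pi+\pi E_i)$.

**The oracle.** Let $F(T)$ be the supremum of $\mathbb E[|R|-V]$ over all allocations, stopping times and lists with expected total sampling time at most $T$ and

$$\mathbb E V\le\alpha\,\mathbb E|R|. \tag{1}$$

This is the marginal FDR constraint of Sun & Cai (2007). An expected-ratio constraint alone would let the oracle report everything with probability $\alpha$ without collecting data.

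The oracle knows $\pi$ and $T$, and needs to meet the budget only on average. Our procedures in Sections 4 and 5 do not know $T$ and are simply interrupted at that time. Their *regret* is

$$\mathrm{Reg}(T)=F(T)-\mathbb E[|R_T|-V_T].$$

**Frequentist validity.** We consider two guarantees:

$$\mathbb E_\theta\,\mathrm{FDP}_\tau\le\alpha\quad\text{for every }\theta\text{ and every finite stopping time }\tau, \tag{2}$$

$$\mathbb E_\theta\sup_t\mathrm{FDP}_t\le\alpha\quad\text{for every }\theta. \tag{3}$$

The first is the usual anytime-valid criterion. The second is stronger, and is called SupFDR control by Xu & Ramdas (2022).

## 3 The Exact Frontier over All Procedures

Define

$$\psi(p)=2(2p-1)\log\frac p{1-p},\qquad D(p,q)=\psi(p)-\psi(q)-\psi'(q)(p-q).$$

For a *depth* $\ell\ge0$, put

$$b_\ell=\frac{\pi e^{-\ell}}{1-\pi+\pi e^{-\ell}},\qquad \rho(\ell)=\frac{\pi-b_\ell}{a-b_\ell},$$

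$$h(\ell)=\rho(\ell)\psi(a)+(1-\rho(\ell))\psi(b_\ell)-\psi(\pi).$$

If one hypothesis is sampled until its posterior leaves $(b_\ell,a)$, it exits at $a$ with probability $\rho(\ell)$, and the mean sampling time is $h(\ell)$.

**Proposition 1 (Power frontier).** *The function $h$ increases continuously from $0$ to $\infty$, and $F(mh(\ell))=ma\rho(\ell)$ for all $\ell>0$.*

The proof is a Lagrangian calculation (Appendix A). It also shows that a near-optimal procedure must leave most reported posteriors near $a$. The e-BH threshold $m/(\alpha|R|)$ is too high for this.

**Proposition 2 (e-BH has linear regret).** *Fix $\alpha,\pi$ and $u>0$. There is $c>0$ such that, for all large $m$ and every allocation, e-BH applied to $E_1,\dots,E_m$ has $\mathrm{Reg}(mu)\ge cm$.*

## 4 Threshold Reallocation Has Bounded Regret

Both of our Gaussian procedures use the following *sweep*.

In round $j=1,2,\dots$, visit each unretired hypothesis once, in a fixed order. Its e-value on arrival is $x=e^{-(j-1)\delta}$. A *test with threshold $A$* samples it until its e-value reaches $xe^{-\delta}$ or $A$. In the second case the test *succeeds* and the hypothesis is retired.

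The sampled e-value is always within a factor $e^\delta$ of the largest unretired one. The sweep is therefore greedy allocation with retirement, implemented with finitely many switches in each bounded time interval.

**Theorem 1 (Bounded regret at every budget).** *Run the sweep with constant threshold*

$$A_*=\frac{(1-\alpha)(1-\pi)}{\alpha\pi},$$

*and report all retired hypotheses. At every finite stopping time, (1) holds and $\mathbb E\,\mathrm{FDP}_\tau\le\alpha$. Moreover,*

$$\sup_{T>0}\mathrm{Reg}(T)\le1+C_\alpha\pi$$

*for all $m\ge1$, where $C_\alpha$ depends only on $\alpha$.*

Validity is immediate, because every reported hypothesis has posterior null probability exactly $\alpha$.

The regret bound is less immediate. For fixed $\pi$, both the cost of reaching a given depth and the number of discoveries fluctuate on the scale $\sqrt m$. The sweep absorbs these fluctuations by changing the common depth of all unresolved hypotheses. The change is of order $m^{-1/2}$, and its cost per hypothesis is quadratic. Appendix B gives the proof.

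## 5 The Price of Frequentist Anytime Validity

Theorem 1 averages its error guarantee over a known prior. We now remove that averaging and the need to know $\pi$.

### 5.1 A Feedback Threshold

A test started at $x$ with threshold $A$ succeeds with probability

$$q^0=\frac{x-xe^{-\delta}}{A-xe^{-\delta}}\ \text{ under the null},\qquad q^1=\frac Ax\,q^0\ \text{ under the alternative}.$$

Fix $\pi_0\in(0,1/2]$ and set $z_0=\alpha\pi_0/2$. Number the tests consecutively, and let $B_k$ indicate success of test $k$. Start with wealth $W_0=0$ and an empty list. At test $k$, with starting e-value $x_k$:

1. Let $z_k$ be the projection of $\delta W_{k-1}-21$ onto $[z_0,1/2]$. Use the threshold $A_k=1/z_k$.
2. With $\eta_k=x_kz_k/(1-x_kz_k)$, update
$$W_k=W_{k-1}+\alpha B_k+\eta_k(B_k-q^1_k).$$
3. If $W_k\ge21\sqrt m$, add all retired hypotheses to the list.

Reported claims are never withdrawn or resampled. The wealth estimates the unused error allowance, and its estimation error is a martingale for every configuration.

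**Theorem 2 (Square-root regret with pathwise control).** *Let $m\ge4/\alpha^2$. The feedback sweep satisfies (3), and hence (2). This remains true for all real drifts $\theta_i\le1$, with null hypotheses $\theta_i\le0$.*

*For every $\pi\in[\pi_0,1/2]$, it also satisfies (1) at every budget, and*

$$\sup_{T>0}\mathrm{Reg}(T)\le C_{\alpha,\pi_0}\sqrt m.$$

The proof is in Appendix C. The bound has no iterated-logarithm factor, although the guarantee covers an unbounded time interval.

### 5.2 A Converse over Arbitrary Allocations

**Theorem 3 (Lower bounds).** *Fix $\alpha,\pi$ and $0<u_1<u_2$, and put $T_r=mu_r$. Consider any procedure that satisfies (1) at $T_1$ and $T_2$. It may know $\pi,T_1,T_2$. There is $c>0$, independent of the procedure, such that for all large $m$ the quantity $\max_r\mathrm{Reg}(T_r)$ is at least:*

1. *$c\sqrt m$, if (3) holds;*
2. *$c\sqrt m$, if (2) holds and reported hypotheses are never resampled;*
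3. *$cm^{1/3}$, if (2) holds.*

The proof (Appendix D) exploits a difference between the two kinds of validity. In (2), the stopping rule may be chosen for the configuration. It can therefore stop at $T_1$ when the first list contains unusually many nulls, and otherwise wait for the longer list.

The table summarizes the results for fixed $\alpha$ and $\pi$. Its first four rows concern procedures that obey the oracle's constraint (1).

| Requirement | Best achievable $\sup_T\mathrm{Reg}(T)$ |
|---|---|
| Prior-averaged FDR at all stopping times | at most $1+C_\alpha\pi$ |
| Pathwise control (3) | $\Theta(\sqrt m)$ |
| Anytime control (2), reported claims not resampled | $\Theta(\sqrt m)$ |
| Anytime control (2), unrestricted | $\Omega(m^{1/3})$ and $O(\sqrt m)$ |
| e-BH on likelihood ratios, any allocation | $\Theta(m)$ |

## 6 Arbitrary Independent Models

A one-discovery bound does not require Gaussian data or a common effect size. Suppose hypothesis $i$ has a truth value and a sequence of $N$ observations, each taking finitely many values. Their joint law is known, is arbitrary, and may depend on $i$. Different hypotheses are independent. Each observation costs one unit, and budgets are hard integer limits.

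Let $p_i(n)$ be the posterior probability of an alternative after $n$ observations. A *score* $g_i(n)$ is any function of those observations. Define

$$U_i(N,\lambda)=g_i(N),\qquad U_i(n,\lambda)=\max\{g_i(n),\ \mathbb E_nU_i(n+1,\lambda)-\lambda\},$$

$$\nu_i(n)=\min\{\lambda\ge0:U_i(n,\lambda)=g_i(n)\},\qquad c_i(n)=\min_{k\le n}\nu_i(k).$$

Here $\mathbb E_n$ conditions on the first $n$ observations, and $\nu_i$ is an undiscounted Gittins index. The *index allocation* samples a hypothesis with the largest current $c_i$. It switches only when that value drops, and stops if all values are zero.

**Theorem 4 (One-discovery bounds).**

*(a) For scores in $[0,1]$, the expected total score of the index allocation is within $1$ of the optimum over all adaptive allocations, at every budget simultaneously.*

*(b) Fix $T$. Let $\mathrm{OPT}$ be the largest expected number of true discoveries among procedures that use at most $T$ observations and satisfy (1). There is a randomization between two index allocations, with scores of the form $(p_i+\kappa(p_i-a))^+$, whose reported list satisfies*

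$$\mathbb E[|R|-V]\ge\mathrm{OPT}-1,\qquad \mathbb EV\le\alpha(\mathbb E|R|+1).$$

In (a), the score $p_i\mathbf 1\{p_i\ge a\}$ counts true discoveries with local FDR at most $\alpha$. The score $p_i\mathbf 1\{E_i\ge A\}$ counts true discoveries at a fixed threshold of any per-hypothesis e-process, including the betting mixtures of Anonymous (2026). In (b), the added $1$ is the marginal FDR convention of Foster & Stine (2008). The proof is in Appendix E.

## 7 Related Work

Bandit multiple testing was developed by Jamieson & Jain (2018). Xu, Wang & Ramdas (2021) combined it with the e-BH rule of Wang & Ramdas (2022), and also considered sampling the largest unrejected e-value. Lin, Ma, Ren & Wei (2026) give upper and lower bounds for full discovery that match up to logarithmic factors in Gaussian models. These results concern the order of the sample size, in broader models than ours. Theorems 1–3 concern additive losses at a given budget.

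Tsopelakos & Fellouris (2023) prove asymptotic optimality of ordering rules, and Xing & Fellouris (2026) study follow-the-leader sampling for early detection. Exact optimality is known for finding one alternative from an infinite supply (Bayraktar & Kravitz, 2014; Schmit, Shah & Johari, 2019) and for Brownian scanning with exactly one alternative (arXiv:2612.45534; arXiv:2612.07553). Our problem has a finite pool, many discoveries and a shared error constraint. Bounded gaps to Lagrangian relaxations are known for nondegenerate restless bandits with a fixed number of periods (Zhang & Frazier, 2021).

Several of our tools are classical. The potential $\psi$ comes from Brownian sequential testing (Shiryaev, 1978), and its use as a cost of posterior distributions appears in Morris & Strack (2019). The wealth account follows alpha-investing (Foster & Stine, 2008). Theorem 4(a) is a short finite-budget consequence of the prevailing-charge argument of Weber (1992), and we claim no novelty for that argument.

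## Limitations

Theorems 1 and 2 use continuous monitoring, and their regret bounds assume a known common effect size. The validity of Theorem 2 tolerates smaller effects, but is not proved for larger ones. Its constants are conservative, and we report no experiments. The power results use independent priors and do not exploit transitivity. Theorem 4(b) needs the budget in advance. Under (2) with resampling allowed, we have not closed the gap between $m^{1/3}$ and $m^{1/2}$.

## A The Frontier and Its Stability

We use the standard Bayes and filtering formulas. Under any allocation, the $\theta_i$ are conditionally independent given the data, with means $p_i$. The $p_i$ are orthogonal continuous martingales with $d\langle p_i\rangle=p_i^2(1-p_i)^2r_i\,dt$.

Let $L$ be the total sampling time used, and put

$$M=\sum_ip_i-m\pi,\qquad M'=\sum_i\psi(p_i)-m\psi(\pi)-L.$$

Since $M$ is a conditional expectation of $\sum_i\theta_i-m\pi$, we have $\mathbb EM^2\le m$. Also $\psi''(p)=2/(p^2(1-p)^2)$, and $p(1-p)\psi'(p)$ is bounded. By Itô's formula, $M'$ is a martingale with $\langle M'\rangle\le CL$. It therefore has mean zero at any stopping time with $\mathbb EL<\infty$. Applied to one hypothesis, these martingales give the interpretations of $\rho$ and $h$ in Section 3.

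For $b=b_\ell$, define

$$\lambda=\frac a{D(a,b)},\qquad \kappa=\lambda(\psi'(a)-\psi'(b))-1.$$

Convexity gives $D(a,b)<(a-b)(\psi'(a)-\psi'(b))$, so $\kappa>0$. Comparing values and slopes at $a$ shows that the affine function $\lambda[D(p,b)-D(p,a)]$ equals $p+\kappa(p-a)$. Summing gives the following pathwise identity, for every list $R$ and every $\ell$:

$$\begin{aligned}\sum_{i\in R}p_i={}&\lambda\big[mD(\pi,b)+L+M'-\psi'(b)M\big]-\kappa\sum_{i\in R}(p_i-a)\\&-\lambda\Big[\sum_{i\in R}D(p_i,a)+\sum_{i\notin R}D(p_i,b)\Big].\end{aligned}\tag{4}$$

**Lemma A.1 (Scales).** *Put $\varphi(\ell)=1/D(a,b_\ell)$. With constants depending only on $\alpha$,*

$$\rho'/h'=\varphi,\qquad h'\asymp1,\qquad \varphi\asymp-\varphi'\asymp\pi e^{-\ell},\qquad \kappa+\lambda|\psi'(b)|\le C.$$

*Proof.* We have $\pi e^{-\ell}\le b\le2\pi e^{-\ell}$, $a-b\ge1/4$ and $1-\rho\ge1/4$. The function $bD(a,b)$ is continuous and positive on $(0,1/2]$ and tends to $2a$ at zero. Hence $D(a,b)\asymp1/b$. Also $|\psi'(b)|\le C/b$. The claims now follow from

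$$\rho'=\frac{(1-\rho)b(1-b)}{a-b},\qquad h'=D(a,b)\rho',\qquad \frac d{d\ell}D(a,b)=\frac{2(a-b)}{b(1-b)}.\qquad\square$$

**Proof of Proposition 1.** The assertion about $h$ follows from Lemma A.1. Constraint (1) says that $\mathbb E\sum_R(p_i-a)\ge0$. Taking expectations in (4) gives

$$F(T)\le\lambda[mD(\pi,b_\ell)+T]\qquad\text{for every }\ell. \tag{5}$$

When $T=mh(\ell)$, sample each hypothesis until its posterior leaves $(b_\ell,a)$, and report those that exit at $a$. This procedure is feasible and makes every subtracted term in (4) zero. It attains (5), with $ma\rho(\ell)$ expected true discoveries. $\square$

**Lemma A.2 (Stability).** *Fix $\ell>0$ and $T=mh(\ell)$. At time $T$, put $Y=V-\alpha|R|$, and let $\bar p_i$ equal $a$ on $R$ and $b_\ell$ elsewhere. If $\Delta\ge\max\{1,\mathrm{Reg}(T),\mathbb EY\}$, then*

$$|\mathbb EY|+\mathbb E\sum_i(p_i-\bar p_i)^2\le C\Delta,\qquad \mathbb E(|R|-m\rho)^2+\mathbb EY^2\le Cm\Delta,$$

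*where $C$ depends on $\alpha,\pi,\ell$.*

*Proof.* By (4),

$$\mathrm{Reg}(T)=-\kappa\,\mathbb EY+\lambda\,\mathbb E\sum_iD(p_i,\bar p_i)+\lambda(T-\mathbb EL).$$

Since $D(p,q)\ge16(p-q)^2$, this proves the first bound. For the second, write

$$(a-b)(|R|-m\rho)=M-\sum_i(p_i-\bar p_i),\qquad Y=\sum_R(a-p_i)+\sum_R(p_i-\theta_i).$$

The last sum has second moment at most $m$, by conditional independence. Apply Cauchy–Schwarz to the other sums. $\square$

**Proof of Proposition 2.** Choose $\ell$ with $h(\ell)=u$. Every member of an e-BH list satisfies

$$\frac{1-p_i}{p_i}\le\frac{(1-\pi)\alpha|R|}{\pi m}. \tag{6}$$

If $|R|\le m\pi/(a(1-\pi))$, all reported posteriors are at least $a$. Otherwise (6) gives $\sum_Rp_i\ge m\pi/(1-\pi)$, which has probability $O(1/m)$ by Chebyshev's inequality for $M$. Thus $\mathbb EY\le C$, and Lemma A.2 applies with $\Delta=\max\{1,C,\mathrm{Reg}(mu)\}$.

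Consider the event $m\rho/2\le|R|\le m\pi/a$. On it, (6) puts every reported posterior a fixed distance above $a$. If the event has probability at least $1/2$, then $\mathbb E\sum_i(p_i-\bar p_i)^2\ge cm$. Otherwise $\mathbb E(|R|-m\rho)^2\ge cm^2$, because $\rho<\pi/a$. In both cases $\Delta\ge c'm$. $\square$

## B Bounded Regret of Threshold Reallocation

This appendix proves Theorem 1. Constants depend only on $\alpha$.

A retired hypothesis has posterior $a$ from its retirement onward. Hence the conditional mean of $V_\tau$ given the data is $\alpha|R_\tau|$. This proves validity, and shows that the expected number of true discoveries is $a\,\mathbb E|R_T|$.

*Step 1 (yield of a round).* Let $Q_j$ be the total duration of the first $j$ rounds. It is a sum of $m$ independent copies of the posterior exit time $H_j$ from $(b_{j\delta},a)$. Its mean is $\bar Q_j=mh(j\delta)$.

Given the past, the success probability of a test in round $j$, divided by its mean duration, is

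$$\varphi_j=\frac{\rho(j\delta)-\rho((j-1)\delta)}{h(j\delta)-h((j-1)\delta)}\in[\varphi(j\delta),\varphi((j-1)\delta)].$$

By Lemma A.1, $\varphi_j\to0$ and

$$0\le\varphi_j-\varphi_{j+1}\le C\pi\delta e^{-j\delta}. \tag{7}$$

Whether a test starts before $T$ is determined by the earlier tests. At most one such test is unfinished at $T$. Summing over these tests, and then summing by parts, gives

$$\mathbb E|R_T|+1\ge\sum_{j\ge1}\varphi_j\,\mathbb E[Q_j\wedge T-Q_{j-1}\wedge T]=\sum_{j\ge1}(\varphi_j-\varphi_{j+1})\,\mathbb E[Q_j\wedge T]. \tag{8}$$

*Step 2 (deterministic comparison).* Replace $Q_j$ by $\bar Q_j$ in (8). The sum becomes the piecewise linear interpolant of $F/a$ at the points $\bar Q_j$. Each interpolation interval has length at most $Cm\delta$, and the derivative of $F/a$ varies on it by at most $C\pi\delta$. The interpolation error is therefore at most $C\pi$. With $G_j=\bar Q_j\wedge T-\mathbb E[Q_j\wedge T]$, we obtain

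$$F(T)/a-\mathbb E|R_T|\le1+C\pi+\sum_j(\varphi_j-\varphi_{j+1})G_j. \tag{9}$$

*Step 3 (fluctuations).* Under the null, $H_j$ is at most the passage time to $-j\delta$ of a Brownian motion with drift $-1/2$. Under the alternative, it is at most the passage time to $\log A_*$ with drift $1/2$. Consequently

$$\mathbb EH_j^4\le C(1+j\delta)^4+C\pi(1+\log A_*)^4\le C(1+j\delta)^4,$$

uniformly in $\pi$. Independence gives $\mathbb E(Q_j-\bar Q_j)^4\le Cm^2(1+j\delta)^4$.

If $\bar Q_j\le T$, then $G_j=\mathbb E(Q_j-T)^+$. Otherwise $G_j=\mathbb E(T-Q_j)^+$. In both cases,

$$G_j\le\mathbb E\big(|Q_j-\bar Q_j|-|\bar Q_j-T|\big)^+.$$

Define the real number $j_*$ by $mh(j_*\delta)=T$. Lemma A.1 gives $|\bar Q_j-T|\ge c\sqrt m\,|j-j_*|$. The inequality $\mathbb E(|X|-d)^+\le\min\{\|X\|_4,\mathbb EX^4/d^3\}$ now yields

$$G_j\le\frac{C\sqrt m\,(1+j\delta)^4}{(1+|j-j_*|)^3}.$$

*Step 4 (summation).* Since $\delta\sqrt m=1$ and $(1+x)^4e^{-x}$ is bounded, (7) bounds the sum in (9) by

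$$C\pi\sum_j(1+|j-j_*|)^{-3}\le C'\pi.$$

Multiplying (9) by $a$ completes the proof. $\square$

## C The Feedback Sweep

This appendix proves Theorem 2. Constants depend on $\alpha$ and $\pi_0$.

Let $N_k$ be the number of hypotheses retired after test $k$, and $N^0_k$ the number of nulls among them. Call $k$ *open* if $W_k\ge21\sqrt m$. Since $z_k\le1/2$ and each round has at most $m$ tests,

$$\delta/2\le q^1_k\le2\delta,\qquad \eta_k\le x_k\le1,\qquad (1+\eta_k)q^0_k=\eta_kq^1_k,\qquad \sum_k\delta x_k\le2m. \tag{10}$$

*Step 1 (error martingale).* Fix drifts $\theta_i\le1$, and let $q_k$ be the actual conditional success probability. It is monotone in the drift. Hence $q_k\le q^1_k$ always, and $q_k\le q^0_k$ for a null.

Put $w_k=\eta_k+\mathbf 1\{\text{test }k\text{ samples a null}\}$. Then $w_k\le2$ and $w_kq_k\le\eta_kq^1_k$. The martingale $Z_k=\sum_{l\le k}w_l(B_l-q_l)$ satisfies

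$$N^0_k-\alpha N_k+W_k\le Z_k, \tag{11}$$

with equality for $\theta\in\{0,1\}^m$. Its predictable variation satisfies $\langle Z\rangle_k\le2\sum_{l\le k}\eta_lq^1_l$, so $\langle Z\rangle_\infty\le8m$ by (10). Also

$$\sum_{l\le k}\eta_lq^1_l=\sum_{l\le k}(\alpha+\eta_l)B_l-W_k.$$

Hence $\langle Z\rangle_k\le4N_k$ at every open $k$.

*Step 2 (pathwise validity).* For $0<y\le1/2$, the process $\exp(yZ_k-y^2\langle Z\rangle_k)$ is a supermartingale, because $e^v\le1+v+v^2$ for $v\le1$. Put

$$S=\sup_{k\ge1}\frac{(Z_k-2\sqrt m)^+}{\langle Z\rangle_k}.$$

Ville's inequality gives $\mathbb P_\theta(S>y)\le e^{-2\sqrt m\,y}$ for $y\le1/2$. Thus $\mathbb E_\theta(S\wedge\frac12)\le\delta/2$.

At an open $k$ we have $1\le N_k\le m$, and (11) gives

$$\frac{N^0_k}{N_k}\le\alpha+\frac{Z_k-21\sqrt m}{N_k}\le\alpha+4S-2\delta.$$

Using $\mathrm{FDP}\le1$, and $2\delta\le\alpha$ to cover the empty list, we conclude that

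$$\sup_t\mathrm{FDP}_t\le\alpha+4(S\wedge\tfrac12)-2\delta.$$

Taking expectations proves (3).

*Step 3 (marginal FDR).* From now on we work under the prior. Let $\sigma$ be the first open index. All tests through $\sigma$ use $z_0$, so each success raises wealth by at most $3\alpha/2$. Hence $N_\sigma\ge14\sqrt m/\alpha$ and $W_\sigma\le21\sqrt m+1$.

Each hypothesis retired by then has posterior null probability at most $z_0/\pi\le\alpha/2$. Given the data through test $\sigma$, the mean of $N^0_\sigma-\alpha N_\sigma$ is therefore at most $-7\sqrt m$. At any open $k\ge\sigma$, equality in (11) gives

$$N^0_k-\alpha N_k\le N^0_\sigma-\alpha N_\sigma+1+\sup_{l\ge\sigma}(Z_l-Z_\sigma).$$

By Doob's inequality, the supremum has conditional mean at most $2\sqrt{8m}<6\sqrt m$. The right side thus has nonpositive conditional mean. The event that test $\sigma$ finishes by $T$ is determined by the same data, and outside that event the list is empty. This proves (1).

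*Step 4 (the threshold tracks the oracle).* Put $z_*=1/A_*\in[2z_0,1/3]$. At the start of test $k$, the posterior $p$ of the tested hypothesis satisfies $p\le1/2$ and $p/(1-p)=x_k\pi/(1-\pi)$. Given the past, the mean wealth increment is

$$\alpha pq^1_k-a(1-p)q^0_k=-d_k(z_k-z_*),\qquad d_k=a(1-p)x_kq^1_k\ge c\delta x_k.$$

The conditional success probability and the conditional second moment of the increment are both at most $C\delta x_k$.

Let $\widetilde W_k=W_k-(21+z_*)\sqrt m$. The number $z_k-z_*$ is the projection of $\delta\widetilde W_{k-1}$ onto an interval containing zero. Hence $\widetilde W_{k-1}(z_k-z_*)\ge\sqrt m(z_k-z_*)^2$, and

$$\mathbb E[\widetilde W_k^2-\widetilde W_{k-1}^2\mid\text{past}]\le-2\sqrt m\,d_k(z_k-z_*)^2+C\delta x_k.$$

Sum this inequality, using (10) and Fatou's lemma. For every finite stopping index $K$,

$$\mathbb EW_K^2\le Cm,\qquad \mathbb E\sum_kB_k(z_k-z_*)^2\le C\sqrt m. \tag{12}$$

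A success increases wealth. It can therefore go unreported only if $W_{k-1}<21\sqrt m$, in which case $|z_k-z_*|\ge z_0$. By (12), the expected number of such successes is $O(\sqrt m)$. It remains to bound the regret of the set $I$ of all hypotheses retired by $T$.

*Step 5 (regret).* If all hypotheses have retired, then $F(T)\le m\pi=\sum_Ip_i-M$, and $\mathbb E|M|\le\sqrt m$.

Otherwise $L=T$. Let $J$ be the round of the last test started before $T$. Both (4) and (5) hold for every depth, so we may use the random depth $\ell=J\delta$. With Lemma A.1, they give

$$\begin{aligned}F(T)-\sum_Ip_i\le{}& C|M|+\lambda|M'|+C\Big|\sum_I(p_i-a)\Big|\\&+C\sum_ID(p_i,a)+\lambda\sum_{I^c}D(p_i,b_{J\delta}).\end{aligned}$$

The first term has mean $O(\sqrt m)$. We bound the other four in order, setting $\lambda=0$ when all hypotheses have retired.

- By Wald's identity, test $k$ has mean duration at most $2\delta$ under the null and $2q^1_k\log(A_k/x_k)$ under the alternative. The alternative has conditional probability at most $x_k$, so the conditional mean duration is at most $C\delta$. Also $\lambda^2\le Cx_k$ for every test started before $T$. By (10), $T\,\mathbb E\lambda^2\le Cm$. Since $\mathbb EM'^2\le CT$, Cauchy–Schwarz gives $\mathbb E[\lambda|M'|]\le C\sqrt m$.
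- By equality in (11), $\sum_I(p_i-a)$ is the conditional mean of $W-Z$ at the last completed test. The number of tests started before $T$ is a stopping index, and wealth increments are bounded. Thus (12) and Doob's inequality bound this term's mean by $C\sqrt m$.
- A hypothesis retired at test $k$ has posterior $\pi/(\pi+(1-\pi)z_k)$. This lies in a fixed compact subset of $(0,1)$ and equals $a$ when $z_k=z_*$. Hence $D(p_i,a)\le C(z_k-z_*)^2$, and (12) applies.
- All but at most one unretired hypothesis have posterior $b_{J\delta}$ or $b_{(J-1)\delta}$. Each contributes at most $C\delta^2$. The remaining posterior is at least $b_{J\delta}$ and bounded away from one, so it contributes at most $C$. The last term is therefore $O(1)$.

All bounds are uniform in $T$. $\square$

## D Lower Bounds for Anytime Validity

This appendix proves Theorem 3. Put $\Delta=\max\{1,\mathrm{Reg}(T_1),\mathrm{Reg}(T_2)\}$. We may assume $\Delta\le\sqrt m$.

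Write $R_r$, $Y_r$, $\mathrm{FDP}_r$ and $p_i^{(r)}$ for the quantities at $T_r$, and $\mathcal F_r$ for the data at that time. Let $\rho_1<\rho_2$ be the corresponding frontier values of $\rho$. Lemma A.2 applies at both times.

*Step 1 (linearization).* Put $s_r=|R_r|/(m\rho_r)-1$ and $f_r=\mathrm{FDP}_r-\alpha$. Even when the list is empty,

$$f_r(1+s_r)=Y_r/(m\rho_r).$$

Since $|f_r|\le1$, this implies $|f_r|\le|Y_r|/(m\rho_r)+|s_r|$. By Lemma A.2 and Cauchy–Schwarz,

$$\mathbb E\Big|f_r-\frac{Y_r}{m\rho_r}\Big|=\mathbb E|f_rs_r|\le\frac{C\Delta}m.$$

Set $X=Y_1/\rho_1-Y_2/\rho_2$, so that $\mathbb EX^2\le Cm\Delta$.

Call a random variable $\omega\in[-1,1]$ *admissible* if choosing time $T_1$ with probability $(1+\omega)/2$, and $T_2$ otherwise, gives expected FDP at most $\alpha$ under the prior. Since $|\mathbb EY_r|\le C\Delta$, the linearization gives

$$\mathbb E[X\omega]\le C\Delta\qquad\text{for every admissible }\omega. \tag{13}$$

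Under (3), every $\omega$ is admissible. Under (2), every function of $(\theta,\mathcal F_1)$ with values in $[-1,1]$ is admissible. Indeed, for each fixed $\theta$ it defines a mixture of stopping times, and we can then average over $\theta$.

*Step 2 (the first list is barely re-examined).* Let $\zeta_i=p_i^{(2)}-p_i^{(1)}$, which has mean zero given $\mathcal F_1$. Since $\bar p_i^{(2)}\le a$,

$$\zeta_i^+\le|p_i^{(2)}-\bar p_i^{(2)}|+|p_i^{(1)}-a|.$$

Lemma A.2 therefore gives

$$\mathbb E\sum_{R_1}|\zeta_i|=2\,\mathbb E\sum_{R_1}\zeta_i^+\le C\sqrt{m\Delta}. \tag{14}$$

The $\zeta_i$ are conditionally orthogonal and bounded by one, so

$$\mathbb E\Big(\sum_{R_1}\zeta_i\Big)^2\le C\sqrt{m\Delta}. \tag{15}$$

Let $v_i=p_i^{(2)}(1-p_i^{(2)})$. We have $|v_i-a\alpha|\le|\zeta_i|+|p_i^{(1)}-a|$. For large $m$, (14) and Lemma A.2 yield

$$\mathbb E\sum_{R_1}v_i\ge a\alpha m\rho_1-C\sqrt{m\Delta}\ge cm. \tag{16}$$

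*Step 3 (label noise separates the two lists).* Given $\mathcal F_2$, the variables $\varepsilon_i=p_i^{(2)}-\theta_i$ are independent and centered, with variances $v_i$. Moreover,

$$X=\mathbb E[X\mid\mathcal F_2]+\sum_i\chi_i\varepsilon_i,\qquad \chi_i=\frac{\mathbf 1\{i\in R_1\}}{\rho_1}-\frac{\mathbf 1\{i\in R_2\}}{\rho_2}.$$

On $R_1$ we have $\chi_i\ge1/\rho_1-1/\rho_2>0$. Define

$$\omega_2=\sin\Big(\delta\sum_{R_1}\varepsilon_i\Big),\qquad \Gamma=\exp\Big(-\frac{\delta^2}2\sum_{R_1}v_i\Big)\ge e^{-1/8}.$$

Taylor expansion gives, with absolute error constants,

$$\mathbb E[e^{\mathrm i\delta\varepsilon_i}\mid\mathcal F_2]=e^{-\delta^2v_i/2+O(\delta^3)},\qquad \mathbb E[\varepsilon_ie^{\mathrm i\delta\varepsilon_i}\mid\mathcal F_2]=\mathrm i\delta v_i+O(\delta^2).$$

Multiply these factors, use $m\delta^3=\delta$, and take imaginary parts. We obtain $\mathbb E[\omega_2\mid\mathcal F_2]=O(\delta)$ and

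$$\mathbb E[\varepsilon_i\omega_2\mid\mathcal F_2]=\mathbf 1\{i\in R_1\}\big(\delta v_i\Gamma+O(\delta^2)\big).$$

Together with (16), this gives, for large $m$,

$$\mathbb E[X\omega_2]\ge c\sqrt m-C-C\delta\,\mathbb E|X|\ge c\sqrt m-C\sqrt\Delta\ge c'\sqrt m. \tag{17}$$

*Step 4 (the three cases).* Under (3), $\omega_2$ is admissible. Then (13) and (17) give $\Delta\ge c\sqrt m$, which proves part 1.

Under (2), the variable

$$\omega_1=\sin\Big(\delta\sum_{R_1}(p_i^{(1)}-\theta_i)\Big)$$

is admissible. If reported hypotheses are never resampled, then $\omega_1=\omega_2$, which proves part 2.

In general $|\omega_1-\omega_2|\le\delta|\sum_{R_1}\zeta_i|$. By (15) and Cauchy–Schwarz,

$$\mathbb E|X(\omega_1-\omega_2)|\le Cm^{1/4}\Delta^{3/4}.$$

Combining this with (13) and (17) gives $c\sqrt m\le C\Delta+Cm^{1/4}\Delta^{3/4}$. Hence $\Delta\ge c'm^{1/3}$, which proves part 3. $\square$

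## E Index Allocation in Independent Models

This appendix proves Theorem 4, starting from Weber's prevailing-charge argument.

Put $G_i(n)=U_i(n,c_i(n))$. Then $G_i(n)\ge g_i(n)$, with equality at $n=0$ and whenever $c_i$ has just dropped. Also

$$G_i(n+1)=U_i(n+1,c_i(n)),$$

because both sides equal $g_i(n+1)$ if $c_i$ drops. The recursion for $U_i$ therefore gives

$$\mathbb E_nG_i(n+1)\le G_i(n)+c_i(n). \tag{18}$$

Equality holds when $c_i(n)>0$. To see this, note that the continuation term attains the maximum for every $\lambda<c_i(n)\le\nu_i(n)$, and use continuity in $\lambda$.

By independence, (18) remains true given the whole history of any allocation. Its expected total score is thus at most $\sum_ig_i(0)$ plus the expected sum of the charges $c_i(n)$ on the observations it takes.

Each sequence $c_i(\cdot)$ is nonnegative and nonincreasing. On every realization of the data, the index allocation therefore collects the largest possible sum of at most $T$ charges. It also has equality in (18). Consequently,

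$$\sup_{\text{allocations}}\mathbb E\sum_ig_i\le\mathbb E_{\rm index}\sum_iG_i. \tag{19}$$

Under the index allocation, $G_i=g_i$ for every hypothesis except possibly the last one sampled.

*Part (a).* Scores in $[0,1]$ give $G_i\le1$. The exceptional hypothesis thus changes the total in (19) by at most one.

*Part (b).* For $\kappa\ge0$, use the score $g_i=(p_i+\kappa(p_i-a))^+$. Define a *completed* procedure as follows. Run the index allocation to $T$. Then freeze the charge $c_i$ of the last sampled hypothesis, and continue sampling it until $U_i(n,c_i)=g_i(n)$. Report all hypotheses with positive score.

The expected final score of that last hypothesis is at least its value $G_i$ at time $T$. Let $u_\kappa=\mathbb E[|R|-V]$ and $w_\kappa=\mathbb E[\alpha|R|-V]$ for the completed procedure. Its expected total score is $u_\kappa+\kappa w_\kappa$. Any procedure satisfying (1) has expected true discoveries at most its expected total score. Hence (19) gives

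$$u_\kappa+\kappa w_\kappa\ge\mathrm{OPT}\qquad\text{for all }\kappa\ge0. \tag{20}$$

There are finitely many deterministic procedures, so the convex hull $P$ of the points $(u_\kappa,w_\kappa)$ is a polygon. Suppose that $P$ misses the quadrant $\{u\ge\mathrm{OPT},\,w\ge0\}$. Separation gives $s,t\ge0$ with $s(u-\mathrm{OPT})+tw<0$ throughout $P$. By compactness we may take $s>0$. This contradicts (20) at $\kappa=t/s$.

So $P$ meets the quadrant. Increasing $u$ until the boundary of $P$ is reached gives a point of the quadrant that is a mixture of two completed procedures.

Finally, stop each of these two procedures at $T$ and omit the last sampled hypothesis from its list. The resulting mixture meets the hard budget. The change reduces $|R|-V$ by at most $1$ and reduces $\alpha|R|-V$ by at most $\alpha$. Both inequalities in (b) follow. $\square$
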